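\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\newcommand{\OPT}{\mathsf{OPT}}

\title{Envy-free House Allocation under Compact Indifference:\\ Short Proofs without Matching Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When agents break the ties in their rankings independently and uniformly at random, a house allocation is envy-free only with some probability. For this compact indifference model, Aziz, Iliffe, Li, Ritossa, Sun and Suzuki proved that, for every fixed $\epsilon>0$, one can in polynomial time either maximize that probability or certify that the maximum is below $\epsilon$. We give a short, self-contained proof of their theorem that uses neither bipartite matching nor Hall's theorem. We guess the houses of fewer than $1/\epsilon$ agents, and every other agent walks down her list according to a single rule. We also give a short proof of their companion theorem, that approximating the maximum within any polynomial factor is NP-hard in the same model. Our reduction extends this to the factor $2^{n^{1-\delta}}$, for $n$ agents and any fixed $\delta\in(0,1)$.
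\end{abstract}

\section{Introduction}

In house allocation, each of $n$ agents must receive a different one of $m\ge n$ houses. The outcome is \emph{envy-free} (EF) if nobody would rather have a house that went to someone else. A planner often has to commit to an allocation while knowing the preferences only in part. In the \emph{compact indifference model}, she knows a ranking with ties for each agent, and the true preferences arise by resolving the ties independently and uniformly at random. The problem \textsc{Max-ProbEF} asks for the allocation that is most likely to be EF. We write $\OPT$ for the probability that it achieves.

Aziz et al.~\cite{AIL+24} introduced this problem and studied it in several models of uncertainty. They identify their results on compact indifference as their main contribution. The central one says that, for each fixed $\epsilon>0$, polynomial time suffices either to solve \textsc{Max-ProbEF} exactly or to certify that $\OPT<\epsilon$. It is paired with the NP-hardness of approximating the problem within any polynomial factor. This paper gives simpler proofs of both theorems.

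\begin{table}[h]
\centering
\small
\begin{tabular}{lll}
\toprule
 & Aziz et al.~\cite{AIL+24} & This paper\\
\midrule
Algorithm: guess & a matrix of ties & the houses of fewer than $1/\epsilon$ agents\\
Algorithm: one step & find a matching or a minimal & move one agent to her next house\\
 & Hall violator, and delete houses & \\
\midrule
Hardness: construction & vertex agents, two kinds of penalty & two agents for each vertex\\
 & gadget, and auxiliary agents & \\
Hardness: factor & any polynomial & also $2^{n^{1-\delta}}$, for fixed $\delta\in(0,1)$\\
\bottomrule
\end{tabular}
\caption{The two sets of proofs for \textsc{Max-ProbEF} in the compact indifference model.}
\label{tab:compare}
\end{table}

\subsection*{Contributions}

Table~\ref{tab:compare} compares our arguments with the original ones. The proof of the algorithmic theorem uses no outside result. The hardness proof uses only the NP-hardness of \textsc{Vertex Cover}.

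\paragraph{Algorithm}
Our main contribution is the proof of Theorem~\ref{thm:main}. Call an allocated house \emph{contested} if someone other than its owner likes it as much as her own house. If $\OPT\ge\epsilon$, then an optimal allocation has fewer than $1/\epsilon$ contested houses, so we can guess them together with their owners. Each remaining agent starts at the top of her list, and steps down whenever another agent weakly prefers her current house to his own. For the right guess, nobody can step past her house in the optimal allocation, and this forces the result to be optimal.

The procedure tries $O((nm)^{1/\epsilon-1})$ guesses, which proves the theorem in full. The analysis in~\cite{AIL+24} also gives the explicit time bound $n^{2/\epsilon}\,\mathrm{poly}(n,m)$, which is better when $m$ is much larger than $n$. Appendix~\ref{app:time} obtains that bound too, by the same argument with a different guess.

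\paragraph{Inapproximability}
From a graph with vertex cover number $\tau$, we build an instance with $\OPT=4^{-\tau}$, using two agents and four houses per vertex. Taking disjoint copies of the graph then gives the hardness theorem, with a larger factor (Theorem~\ref{thm:hard}).

\section{Related Work}

The closest work is that of Aziz et al.~\cite{AIL+24}, whose Theorems 6.1 and 6.2 we reprove (numbered as in the arXiv version). We know of no other proof of either theorem. From their paper we take the formula for the EF-probability, and the plan of enumerating guesses because a likely-EF allocation has few ties. Our reduction merges two devices from theirs: a pair of agents who share two tied top houses, and a pair of agents whose lists differ by one swap.

For deterministic preferences with ties, Gan, Suksompong and Voudouris~\cite{GSV19} decide whether an EF allocation exists by repeatedly finding a minimal Hall violator and discarding its houses. Aziz et al.\ extend that algorithm, and its correctness proof, so that it respects a guessed matrix of ties. This extension is the bulk of their argument, and it is the part that we remove. Dai et al.~\cite{DCW+24} use minimal Hall violators in a similar way for weighted envy-freeness.

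Letting agents walk down their lists, and showing that nobody passes her position in a target solution, is the argument of Gale and Shapley~\cite{GS62} for the optimality of deferred acceptance. Garg~\cite{Gar18} develops it into a general method for lattice-linear predicates, and our procedures follow that pattern. What we add is the choice of a small guess after which this argument solves \textsc{Max-ProbEF}.

\section{Preliminaries}

An instance consists of agents $N=\{1,\dots,n\}$, houses $H=\{h_1,\dots,h_m\}$ with $m\ge n$, and a weak order $\succsim_i$ on $H$ for each agent $i$. We write $\succ_i$ for its strict part and $\sim_i$ for indifference. These symbols always refer to the given weak order. Each agent independently draws her true ranking uniformly from the linear extensions of $\succsim_i$.

An \emph{allocation} is an injective map $\omega\colon N\to H$. Its \emph{EF-probability} $p(\omega)$ is the probability that the true ranking of every agent $i$ places $\omega(i)$ above all other allocated houses. We put $\OPT=\max_\omega p(\omega)$. A \emph{$\rho$-approximation} is an allocation $\omega$ with $p(\omega)\ge\OPT/\rho$.

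An allocation $\omega$ is \emph{weakly EF} if $\omega(i)\succsim_i\omega(j)$ for all $i,j\in N$. Its set of \emph{ties} is
\[
T(\omega)=\{(i,j)\in N\times N : i\ne j \text{ and } \omega(i)\sim_i\omega(j)\}.
\]
Let $t_i(\omega)$ be the number of ties with first coordinate $i$.

\section{An Initial Structural Result}

Both proofs start from the following formula, which is essentially Lemma 6.3 of~\cite{AIL+24}. It also shows that $p(\omega)$ can be computed in polynomial time.

\begin{proposition}\label{prop:prob}
If an allocation $\omega$ is not weakly EF, then $p(\omega)=0$. If it is weakly EF, then
\[
p(\omega)=\prod_{i\in N}\frac{1}{1+t_i(\omega)}\le\frac{1}{1+|T(\omega)|}.
\]
\end{proposition}

\begin{proof}
If $\omega(j)\succ_i\omega(i)$, then $i$ envies $j$ in every draw. If $\omega$ is weakly EF, then the best allocated houses for agent $i$ are her own and $t_i(\omega)$ others, and each of them is equally likely to come first in her true ranking. Independence gives the product. Expanding $\prod_i(1+t_i(\omega))$ shows that it is at least $1+\sum_i t_i(\omega)=1+|T(\omega)|$.
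\end{proof}

\section{Compact Indifference Model}

We treat hardness first and the algorithm second. The two subsections can be read independently.

\subsection{Complexity Results}

Let $\tau(G)$ be the smallest size of a set of vertices meeting every edge of a simple graph $G$. Computing $\tau(G)$ is NP-hard~\cite{Kar72}.

\begin{theorem}\label{thm:hard}
Fix $\delta\in(0,1)$. In the compact indifference model, it is NP-hard to find a $2^{n^{1-\delta}}$-approximation for \textsc{Max-ProbEF}, even when $m=2n$. The same holds for an $f(n,m)$-approximation, for any fixed polynomial $f\ge1$.
\end{theorem}

\begin{proof}
Let $G=(V,E)$ be a simple graph. For each $v\in V$, create agents $a_v,b_v$ and houses $x_v,x'_v,y_v,y'_v$, with the preferences
\begin{align*}
a_v&:\quad x_v\sim x'_v\ \succ\ [\,y_u: uv\in E\,]\ \succ\ y_v\ \succ\ y'_v\ \succ\ [\,\text{all other houses}\,],\\
b_v&:\quad x_v\sim x'_v\ \succ\ [\,y_u: uv\in E\,]\ \succ\ y'_v\ \succ\ y_v\ \succ\ [\,\text{all other houses}\,].
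\end{align*}
Each bracket is ordered strictly, and in the same way for $a_v$ and $b_v$.

\begin{claim}\label{cl:cover}
This instance has $\OPT=4^{-\tau(G)}$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:cover}]
Let $C$ be a vertex cover. Give $(a_v,b_v)$ the houses $(x_v,x'_v)$ if $v\in C$, and $(y_v,y'_v)$ otherwise. If $v\notin C$, then every neighbor $u$ of $v$ lies in $C$, so $y_u$ is unallocated. The allocation is therefore weakly EF. The $2|C|$ agents belonging to $C$ have one tie each and the others have none, so its EF-probability is $4^{-|C|}$.

Conversely, let $\omega$ be weakly EF, and let $C$ be the set of vertices $v$ for which $x_v$ or $x'_v$ is allocated. For $v\in C$, agents $a_v$ and $b_v$ must hold these two houses, so $p(\omega)\le4^{-|C|}$. For $v\notin C$, each of $a_v,b_v$ strictly prefers her own house to the other's. They disagree only about the pair $y_v,y'_v$, so $\omega(a_v)=y_v$. If an edge $uv$ had both ends outside $C$, then $a_v$ would strictly prefer $\omega(a_u)=y_u$ to her own house. Hence $C$ is a vertex cover, and $p(\omega)\le4^{-\tau(G)}$.
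\end{proof}

Now put $d=\lceil1/\delta\rceil$ and apply the construction to $r=|V|^d$ disjoint copies of $G$. The instance has $n=2|V|^{d+1}$ agents and $\OPT=4^{-r\tau(G)}$. Since $(d+1)(1-\delta)\le d$, we have $n^{1-\delta}<2r$. Thus any $2^{n^{1-\delta}}$-approximation $\omega$ satisfies
\[
4^{-r(\tau(G)+1)}<p(\omega)\le4^{-r\tau(G)},
\]
and computing $p(\omega)$ reveals $\tau(G)$. The statement about $f$ follows from the case $\delta=1/2$, because $f(n,2n)\le2^{\sqrt n}$ for all sufficiently large $n$.
\end{proof}

\subsection{Algorithm for \textsc{Max-ProbEF}}

We now turn to the central theorem of~\cite{AIL+24}.

\begin{theorem}\label{thm:main}
Fix $\epsilon>0$. In the compact indifference model, there is a polynomial-time algorithm that outputs
\begin{itemize}
\item the value $\OPT$ and an allocation attaining it, if $\OPT\ge\epsilon$;
\item a certificate that $\OPT<\epsilon$, otherwise.
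\end{itemize}
\end{theorem}

For each agent $i$, fix a list $L_i$ of all houses from best to worst, with ties broken arbitrarily. A \emph{guess} is a set $K\subseteq N$ together with an injective map $\pi\colon K\to H$. Algorithm~\ref{alg:descent} tries to complete a guess to an allocation. While it runs, several agents may hold the same house.

\begin{algorithm}[h]
\caption{Completing a guess $(K,\pi)$}
\label{alg:descent}
\begin{algorithmic}[1]
\STATE Set $\omega(j)\gets\pi(j)$ for $j\in K$, and $\omega(j)\gets$ the first house on $L_j$ for $j\notin K$.
\WHILE{there are $j\in N\setminus K$ and $i\in N\setminus\{j\}$ with $\omega(j)\succsim_i\omega(i)$}
\STATE Move one such $j$ to the next house on $L_j$. If there is none, stop and \textbf{fail}.
\ENDWHILE
\RETURN $\omega$
\end{algorithmic}
\end{algorithm}

A run has at most $nm$ iterations, each taking $O(n^2)$ time. Whatever it returns is an allocation: $\pi$ is injective, and the loop cannot end while an agent outside $K$ shares a house. The next lemma says that it is enough to guess the contested houses and their owners.

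\begin{lemma}\label{lem:descent}
Let $\omega^*$ be a weakly EF allocation, let $K=\{j:(i,j)\in T(\omega^*)\text{ for some }i\}$, and let $\pi$ be the restriction of $\omega^*$ to $K$. On this guess, Algorithm~\ref{alg:descent} returns an allocation $\omega$ with $p(\omega)\ge p(\omega^*)$.
\end{lemma}

\begin{proof}
We first show that no agent $j\notin K$ is ever asked to leave $\omega^*(j)$. As long as this has not happened, nobody has passed her house in $\omega^*$, and so
\begin{equation}\label{eq:inv}
\omega(i)\succsim_i\omega^*(i)\qquad\text{for all }i\in N.
\end{equation}
If $j\notin K$ currently holds $\omega^*(j)$, then for every $i\ne j$,
\[
\omega(i)\succsim_i\omega^*(i)\succ_i\omega^*(j)=\omega(j),
\]
where the strict preference holds because $\omega^*$ is weakly EF and $j\notin K$. So $j$ is not the next agent to move. By induction, the run does not fail, and its output $\omega$ satisfies~\eqref{eq:inv}.

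Now take any $i\ne j$ with $\omega(j)\succsim_i\omega(i)$ in the output. The loop has ended, so $j\in K$, and therefore
\[
\omega^*(j)=\omega(j)\succsim_i\omega(i)\succsim_i\omega^*(i)\succsim_i\omega^*(j).
\]
The chain ends where it starts, so every step is an indifference. Hence $\omega$ is weakly EF and $T(\omega)\subseteq T(\omega^*)$. Proposition~\ref{prop:prob} gives $p(\omega)\ge p(\omega^*)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\epsilon\le1$. Put $k=\lfloor1/\epsilon\rfloor-1$. Run Algorithm~\ref{alg:descent} on every guess with $|K|\le k$, and compute the EF-probability of each allocation returned. There are at most $(nm+1)^k$ guesses, so this takes polynomial time.

Suppose that $\OPT\ge\epsilon$, and let $\omega^*$ be optimal. By Proposition~\ref{prop:prob}, $\omega^*$ is weakly EF and $|T(\omega^*)|\le k$. The guess in Lemma~\ref{lem:descent} has $|K|\le|T(\omega^*)|$, so it is tried, and it yields an optimal allocation.

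Consequently, if some run achieves probability at least $\epsilon$, then the best allocation found is optimal, and we output it with its probability. If no run does, then $\OPT<\epsilon$. In that case the record of all the runs is a certificate, which has polynomial size and can be checked in polynomial time.
\end{proof}

For $\epsilon=1$ only the empty guess is tried. This recovers the result of~\cite{AIL+24} on the problem \textsc{ExistsCertainlyEF}.

\begin{corollary}
In the compact indifference model, one run of Algorithm~\ref{alg:descent} with $K=\emptyset$ decides whether some allocation is EF with probability one.
\end{corollary}

\section{Conclusion}

In the compact indifference model, the difficulty of \textsc{Max-ProbEF} lies in choosing the contested houses and their owners. Once these are known, a walk down the preference lists does the rest. When $\OPT\ge\epsilon$ for a fixed $\epsilon$, there are only polynomially many choices to try. Without such a bound, the choice can encode a minimum vertex cover.

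Our argument uses the fact that an agent's chance of envy is determined by counting ties. It would be interesting to know which other models of uncertainty admit an equally small guess.

\appendix

\section{Running Time with Many Houses}\label{app:time}

This appendix is not needed for Theorem~\ref{thm:main}. It shows that the explicit time bound of~\cite{AIL+24} can also be reached without matching theory. As in that paper, we guess ties instead of houses. We additionally guess how each tie is ordered on the agent's list, and this keeps the allocated houses distinct.

\begin{proposition}
For $0<\epsilon\le1$, the output in Theorem~\ref{thm:main} can be computed in time $O(n^{2/\epsilon+1}m)$.
\end{proposition}

\begin{proof}
Let $k=\lfloor1/\epsilon\rfloor-1$, and let every list $L_i$ break ties in favor of the house with the smaller index. For an ordered pair $(i,j)$ of distinct agents, consider three conditions on a map $\omega\colon N\to H$:
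\begin{itemize}
\item[(0)] $\omega(i)\succ_i\omega(j)$;
\item[(1)] $\omega(i)$ comes strictly before $\omega(j)$ on $L_i$;
\item[(2)] $\omega(i)\succsim_i\omega(j)$.
\end{itemize}
Each condition implies the next, and each stays true if $\omega(i)$ is replaced by an earlier house on $L_i$.

A \emph{labeling} assigns one of the three conditions to each ordered pair, so that at most $k$ labels are nonzero and $(i,j)$ and $(j,i)$ never both have label $2$. There are at most $\sum_{s\le k}\binom{n^2}{s}2^s\le e^2n^{2k}$ labelings. For each of them, start all agents at the top of their lists. While some pair $(i,j)$ violates its condition, move $j$ to her next house, and fail if there is none. A run takes $O(n^3m)$ time, which gives the stated total.

At the end of a successful run, any two agents satisfy (1) in at least one direction, so they hold different houses. The resulting allocation is weakly EF, and all its ties have nonzero labels.

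Suppose that $\OPT\ge\epsilon$, and let $\omega^*$ be optimal, hence weakly EF. Label each pair by the first of the three conditions that $\omega^*$ satisfies. The pairs with nonzero labels are exactly those in $T(\omega^*)$, and there are at most $k$ of them by Proposition~\ref{prop:prob}. If $\omega^*(i)$ has a smaller index than $\omega^*(j)$, then $(i,j)$ satisfies (1). So this is a labeling.

In its run, suppose that nobody has yet passed her house in $\omega^*$, and that $j$ holds $\omega^*(j)$. Every $i\ne j$ then holds $\omega^*(i)$ or an earlier house on $L_i$. So $(i,j)$ satisfies its condition, and $j$ is not moved. By induction, the run succeeds. Its output $\omega$ has $T(\omega)\subseteq T(\omega^*)$ and is therefore optimal. We conclude as in the last paragraph of the proof of Theorem~\ref{thm:main}.
\end{proof}

\end{document}
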